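# Media Agencies in Ad Auctions: When Coordinated Bidding Can Meet Incentive Constraints Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

A *media agency* that bids for several advertisers in one ad auction must leave each of them the utility of an outside option. Romano et al. (2022) gave additive bi-criteria approximation schemes for choosing the agency's bids and transfers under GSP and VCG. These lose $\varepsilon$ in value and may violate every incentive constraint by $\varepsilon$. We strengthen them in the same model: external bids have bounded precision, expectations are given by an oracle, ties favor the agency, and some *fallback* bid profile is assumed to give every colluder their outside option.

Our algorithms satisfy the incentive constraints *exactly* and run in time nearly linear in $1/\varepsilon$. Under VCG they need no extra input, while under GSP they need to be given a fallback. With *arbitrary transfers*, they obtain a $1-\varepsilon$ fraction of the optimum. With *limited liability*, they lose at most $\varepsilon$ times the unconstrained optimum, and they obtain a $1-\varepsilon$ fraction of the optimum whenever some fallback ranks a highest-valuation colluder first. Without a given fallback, we guarantee a $1-\varepsilon$ fraction of the optimum and of every outside option, in both settings.

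Finally, we prove three lower bounds in the oracle model. Time $\Omega(1/\varepsilon)$ is necessary. Exact feasibility under GSP takes exponential time if no fallback is given. With limited liability and exact constraints, no constant-factor approximation is possible in polynomial time for general instances.

## 1 Introduction

Advertisers often delegate their campaigns to media agencies, so one agency may control several bids in the same auction. It can then lower its clients' payments by coordinating their bids. The arrangement lasts only if each client receives at least what they could get by leaving.

Romano, Castiglioni, Marchesi and Gatti [2022] formalized the agency's problem with *incentive compatibility* (IC) constraints, which promise a utility $t_i$ to each colluder $i$. They considered arbitrary transfers, as well as limited liability, where the agency cannot pay a client. Their main results (Theorems 3 and 4 of their paper) find, in polynomial time, a solution of value $OPT-\varepsilon$ that gives each colluder $t_i-\varepsilon$.

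Such a solution may give every client a reason to leave. Moreover, click probabilities are small in advertising, so an additive error can exceed both $t_i$ and $OPT$.

**Original Contributions.** We keep the model of Romano et al., including their assumption that some bid profile, here called a *fallback*, gives each colluder a surplus of at least $t_i$. Let $W$ be the best value attainable when incentives are ignored. It is at most the number of colluders. Theorems 3 and 4 below give the following guarantees, for both GSP and VCG.

| Setting | Colluder $i$ receives | Value | Additional requirement |
|---|---|---|---|
| Both (Romano et al.) | $t_i-\varepsilon$ | $OPT-\varepsilon$ | none |
| Both | $(1-\varepsilon)t_i$ | $(1-\varepsilon)OPT$ | none |
| Arbitrary transfers | $t_i$ | $(1-\varepsilon)OPT$ | under GSP, a fallback is given |
| Limited liability | $t_i$ | $OPT-\varepsilon W$ | under GSP, a fallback is given |
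| Limited liability | $t_i$ | $(1-\varepsilon)OPT$ | as above, and some fallback ranks a highest-valuation colluder first |

The second row already implies the first. The last row covers the case in which $t_i$ is the utility of truthful bidding under VCG, which is the outside option that Romano et al. propose for that mechanism.

Our running times are nearly linear in $1/\varepsilon$ and have no explicit dependence on the number of external bidders. The earlier size bound for the underlying graph is quadratic in both.

Theorem 5 shows that, in the oracle model, the dependence on $\varepsilon$ is optimal up to logarithms. It also shows that neither additional requirement in the table can simply be dropped.

The main technical step concerns limited liability. Rounding bids down loses clicks, and thereby breaks IC. Rounding them up preserves clicks, but it can raise payments sharply. We show that a shifted cost becomes monotone once it is multiplied by the click probability. This gives a small set of bids on which rounding up is cheap *relative to $W$*. We also give an exact algorithm that finds a fallback under VCG, and we show that expected payments have a Monge structure.

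**Related Works.** Mediators in position auctions were studied by Ashlagi et al. [2009], and equilibria with a bidding agency by Decarolis et al. [2020]. Bachrach [2010] computes optimal collusion and stable transfers in multi-unit VCG auctions. Brânzei et al. [2023] optimize and learn bid vectors in uniform-price auctions through paths in a graph, without constraints for individual colluders. The closest work is that of Romano et al. [2022], whose main theorems have not been improved since, as far as we know. We take from them the model, the layered dynamic program, and its use as a separation oracle.

We also use several standard ideas:

- geometric partitions of monotone functions [Halman et al., 2014];
- divide and conquer for monotone row maxima [Aggarwal et al., 1987];
- the integral form of truthful payments [Myerson, 1981];
- filling an order from last to first [Lawler, 1973];
- random bid shading, as in smoothness proofs [Syrgkanis and Tardos, 2013];
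- hiding a bump in a flat payoff curve [Kleinberg and Leighton, 2003].

## 2 Preliminaries

The agency manages $n$ *colluders*, with valuations per click $v_i\in[0,1]$. The slots have click through rates $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, and $\lambda_j:=0$ for $j>m$. The bids of the *external agents* follow an arbitrary joint distribution. As in Romano et al., they have bounded precision: they lie in
$$G:=\{0,\eta,2\eta,\dots,1\},\qquad \eta=2^{-L}.$$

A *bidding strategy* $s=(\sigma,b)$ consists of a ranking $\sigma$ of the colluders and of bids $1\ge b_1\ge\dots\ge b_n\ge0$. Colluder $\sigma(k)$ has *rank* $k$ and bids $b_k$. We set $b_{n+1}:=0$. Colluders win ties against external agents, and $\sigma$ resolves ties among colluders. This is also the convention of Romano et al., who implement it by tiny offsets whose cost they neglect.

Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the bids of all agents, padded with zeros. The agent in position $j$ is clicked with probability $\lambda_j$ and has the following expected payment:

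- *GSP mechanism:* $\lambda_jb_{(j+1)}$.
- *VCG mechanism:* $\sum_{l>j}b_{(l)}(\lambda_{l-1}-\lambda_l)$.

The VCG payment is at most the GSP payment, which is at most $\lambda_jb_{(j)}$.

We write $r_i(s)$ and $\pi_i(s)$ for the revenue (valuation times click probability) and the payment of colluder $i$, in expectation over the external bids. The colluder's *surplus* is $u_i:=r_i-\pi_i$, and $U:=\sum_iu_i$. All these functions extend linearly to distributions $\gamma$ over strategies.

Rounding the colluders' bids down to $G$, while keeping $\sigma$, preserves the allocation and raises no payment. Hence, all the optima below are attained with bids in $G$.

Algorithms have an oracle that returns every $r_i(s)$ and $\pi_i(s)$ for a given $s$. The *instance size* $|I|$ accounts for $n$, $L$, the encoding of the input numbers, and a bound on the encoding length of the oracle's answers for bids in $G$. We write
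$$\tilde O(1/\varepsilon):=\varepsilon^{-1}\,\mathrm{poly}(|I|,\log(1/\varepsilon)),$$
and we take $\varepsilon$ to be a power of two, without loss of generality.

The following lemma collects the facts that we need about VCG. The proofs of all results are in the Supplementary Material.

**Lemma 1.** *Consider VCG and a strategy in which each colluder $i$ bids $d_i$ and has click probability $\kappa_i$. Let $K_i(x):=\mathbb E\,\lambda_{1+\#\{\text{other agents bidding more than }x\}}$.*

*(a) We have $u_i=(v_i-d_i)\kappa_i+\int_0^{d_i}K_i(x)\,dx$, and $K_i(x)\le\kappa_i$ for $x<d_i$.*

*(b) Suppose that $d_i\le v_i$, that $i$ keeps this bid while other colluders lower theirs, and that nobody overtakes $i$. Then $u_i$ does not decrease.*

*(c) Replacing every $d_i$ by $\min\{d_i,v_i\}$, with ties resolved by the old ranking, decreases no surplus.*

## 3 Problem Formulation

Given outside options $t_i\in[0,1]$, the agency chooses a distribution $\gamma$ over strategies and a transfer $q_i$ from each colluder. It solves
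$$\max_{\gamma,q}\ U(\gamma)\quad\text{s.t.}\quad \text{IC: } r_i(\gamma)-q_i\ge t_i\ \ \forall i,\qquad \text{IR: } \sum_iq_i\ge\sum_i\pi_i(\gamma).\tag{1}$$
Here IR is the agency's individual rationality. Problem (1) is the *arbitrary transfers* setting. The *limited liability* setting adds the constraints LL: $q_i\ge0$ for all $i$. We denote the optimal value with LL by $OPT_{LL}$.

We use the feasibility assumption of Romano et al. throughout.

**Assumption 1.** *Some strategy $s$ satisfies $u_i(s)\ge t_i$ for all $i$. Any such strategy is called a* fallback.

If all valuations are zero, then $t=0$ and zero bids are optimal, so we exclude this case. Let $W:=\max_sU(s)$ and $T:=\sum_it_i$. The transfers can be eliminated as follows.

**Lemma 2.** *A distribution $\gamma$ extends to a feasible solution of Problem (1) if and only if $U(\gamma)\ge T$. With LL, one needs in addition $r_i(\gamma)\ge t_i$ for all $i$. In both cases, $q_i=r_i(\gamma)-t_i$ works. Under Assumption 1:*

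*(a) the optimal value with arbitrary transfers is $W$;*

*(b) if $r_i(\gamma)\ge t_i$ for all $i$, then whichever of $\gamma$ and a fallback has the larger value is feasible with LL;*

*(c) $OPT_{LL}=\max\{U(\gamma): r_i(\gamma)\ge t_i\ \forall i\}\ge T\ge0$.*

Assumption 1 asserts only that a fallback exists. Under VCG we can compute one, by filling the ranks from the bottom and always choosing the colluder who is satisfied with the lowest bid.

**Theorem 1.** *Under VCG and Assumption 1, a fallback can be computed exactly in time $\mathrm{poly}(|I|)$.*

## 4 Weighted Utility Problem

Given a nonempty set $D\subseteq G$ and weights $\hat y_i\ge0$, the *weighted utility problem* (WUP) asks to maximize $\sum_i(\hat y_ir_i(s)-\pi_i(s))$ over the strategies with bids in $D$. Romano et al. solve it on a graph with $O(n|D|^2)$ arcs. In this section, we derive structural properties of the payments and use them to avoid inspecting most arcs.

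Let $\nu(a)$ be the number of external bids above $a$. Let $e(a)$ be the largest external bid that is at most $a$, or $0$ if there is none. Define
$$c_k(a):=\mathbb E\,\lambda_{k+\nu(a)},\qquad C_k(a):=\int_0^ac_k(x)\,dx .$$
Thus $c_k(a)$ is the click probability at rank $k$ with bid $a$. It is nondecreasing in $a$, nonincreasing in $k$, and constant on $[a,a+\eta)$ for $a\in G$. For $0\le b\le a$, with $b=0$ if $k=n$, let
$$p_k(a,b):=\begin{cases}\mathbb E\big[\lambda_{k+\nu(a)}\max\{b,e(a)\}\big]&\text{under GSP},\\[2pt] a\,c_k(a)-C_k(a)+k\,\big(C_k(b)-C_{k+1}(b)\big)&\text{under VCG}.\end{cases}$$

**Lemma 3.** *Every strategy satisfies $\sum_i\pi_i(s)=\sum_kp_k(b_k,b_{k+1})$. For arguments in $G$, the values $c_k$, $p_k$ and, under VCG, $C_k$ can be computed with $O(1)$ oracle calls. Moreover, on $G$:*

*(a) $0\le p_k(a,0)\le a\,c_k(a)$, and $p_k(a,b)$ is nondecreasing in $b$;*

*(b) if $a'=a+\eta$ and $b\le a$, then $p_k(a',b)-p_k(a,b)\ge a'\,(c_k(a')-c_k(a))$;*

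*(c) if $b\le b'\le a$, then $p_k(a,b')-p_k(a,b)$ is nonincreasing in $a$, and under GSP it is at most $(b'-b)\,c_k(b')$.*

Next, let $f_{i,k}(a):=v_ic_k(a)-p_k(a,0)$. This is the surplus of colluder $i$ at rank $k$ when all lower-ranked colluders bid zero. Let $S$ be the maximum of $f_{i,k}(a)$ over $i$, $k$ and $a\in G$.

**Lemma 4.** *For all $i$, $k$ and $a\in G$,*
$$(v_i-a)\,c_k(a)\le f_{i,k}(a)\le S\le W\le nS.$$
*For any colluder $i$ of highest valuation, $S=f_{i,1}(a^*)$ for some $a^*\le v_i$.*

Lemma 3(c) is a Monge property. It makes the best next bid monotone in the current bid, which gives the following.

**Theorem 2.** *WUP can be solved in time $|D|$ times a polynomial in $|I|$ and in the encoding length of $\hat y$.*

## 5 Arbitrary Transfers Setting

In this section, we give a multiplicative approximation scheme. We partition $G$ into *cells* of consecutive points. For $\theta\in(0,1]$, a partition is *$\theta$-fine* for a function $\varphi\ge0$ if $\max\varphi\le(1+\theta)\min\varphi$ on each cell. The following construction is that of Halman et al. [2014].

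**Lemma 5.** *Consider $R$ monotone functions on $G$, with values in $\{0\}\cup[2^{-B},2^B]$ for some $B\ge1$. A partition with $O(RB/\theta)$ cells that is $\theta$-fine for all of them can be found with $O(RBL/\theta)$ evaluations.*

We apply it only to functions whose values have encoding length $\mathrm{poly}(|I|)$, so $B=\mathrm{poly}(|I|)$.

Rounding a bid down loses clicks, but by Lemma 3(b) it also saves their price. This is why the loss is proportional to $W$.

**Lemma 6.** *Take a partition that is $\theta$-fine for $c_1,\dots,c_n$, and a strategy with bids in $G$. Rounding each bid down to the left endpoint of its cell reduces $U$ by at most $n\theta W$.*

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Under GSP or VCG, in time $\tilde O(1/\varepsilon)$ one can compute a non-randomized strategy of value at least $(1-\varepsilon)W$, together with transfers satisfying IR, such that:*

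*(a) IC holds exactly, provided that the mechanism is VCG or that a fallback is given;*

*(b) in any case, each colluder $i$ receives utility at least $(1-\varepsilon)t_i$.*

## 6 Transfers with Limited Liability Setting

With LL, each colluder's revenue must reach $t_i$, so we round bids *up*. Lemma 6 has no direct analogue here. Under GSP, for instance, overtaking a rival can raise the payment while leaving the click probability unchanged.

Theorem 3 provides a strategy $s^*$ with $U(s^*)\ge W/2$. If $U(s^*)=0$, then $W=T=0$ and $s^*$ is optimal. Otherwise, we set
$$w:=4U(s^*)\in[2W,4W],\qquad g_{i,k}(a):=w-f_{i,k}(a).$$
By Lemma 4, $g_{i,k}\ge W>0$. This shifted cost need not be monotone, so Lemma 5 does not apply to it. The next lemma removes this obstacle.

**Lemma 7.** *The product $c_k(a)\,g_{i,k}(a)$ is nondecreasing on $G$.*

We build a partition that is $\theta$-fine for the following $O(n^2)$ monotone functions:

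- the products $c_kg_{i,k}$, for all $i$ and $k$;
- under GSP, $(a-v_i)^+$ and $(v_i-a)^+$, for all $i$;
- under VCG, $C_k-C_{k+1}$, for all $k<n$.

Let $D_\theta$ be the set of the right endpoints of its cells.

**Lemma 8.** *Let $s$ have bids in $G$, and let $\hat s$ be obtained by rounding each bid up to $D_\theta$ while keeping the ranking. Then $r_i(\hat s)\ge r_i(s)$ for all $i$, and*
$$nw-U(\hat s)\le(1+\theta)^2\,\big(nw-U(s)\big).$$

We can therefore restrict the bids without relaxing any revenue constraint. Consider the following LP, over the distributions on strategies with bids in $D_\theta$:
$$\max_\gamma\ U(\gamma)\quad\text{s.t.}\quad r_i(\gamma)\ge t_i\quad\forall i.\tag{2}$$

**Lemma 9.** *For $\theta=\varepsilon/(12n)$, LP (2) is feasible and has value at least $OPT_{LL}-\varepsilon W$. An optimal solution supported on at most $n+1$ strategies can be found in time $\tilde O(1/\varepsilon)$.*

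This error is multiplicative whenever $OPT_{LL}$ is comparable to $W$. That is the case if, for example, the outside options come from bids that are ordered like the valuations.

**Proposition 1.** *If some fallback ranks a colluder of highest valuation first, then $OPT_{LL}\ge W/(2n)$, under both GSP and VCG.*

We can now state our main result.

**Theorem 4.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Under GSP or VCG, each of the following can be computed in time $\tilde O(1/\varepsilon)$.*

*(a) If the mechanism is VCG or a fallback is given: a solution that satisfies IC, IR and LL exactly and has value at least $OPT_{LL}-\varepsilon W$.*

*(b) If, in addition, some fallback ranks a colluder of highest valuation first: a solution that satisfies IC, IR and LL exactly and has value at least $(1-\varepsilon)OPT_{LL}$.*

*(c) In any case: a solution that satisfies IR and LL, gives each colluder $i$ utility at least $(1-\varepsilon)t_i$, and has value at least $(1-\varepsilon)OPT_{LL}$.*

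Since $W\le n$, running (a) with $\varepsilon/n$ gives additive error $\varepsilon$ with exact IC.

## 7 Lower Bounds

In this section, we show that the restrictions above cannot be avoided in the oracle model. We allow randomized algorithms that succeed with probability $1/2$ on each instance and list the support of their solution explicitly. They may also query the probability that some external bid falls in a given interval, as the algorithm of Romano et al. does.

**Theorem 5.** *Let $h=2^{-\ell}$ with $\ell\ge4$. Each of the following tasks requires time $\Omega(1/h)$ on instances of size $O(\ell)$ that satisfy Assumption 1 and have two slots and three agents.*

*(a) Under GSP or VCG, in either setting, with a fallback given: find $\gamma$ with value greater than the optimum minus $h/2$.*

*(b) Under GSP or VCG, with LL, with a fallback given: find a feasible solution with value greater than $2h\cdot OPT_{LL}$.*

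*(c) Under GSP, in either setting, with no fallback given: find any feasible solution.*

By (a), the dependence on $\varepsilon$ in Theorems 3 and 4 is optimal up to logarithms. By (b), Theorem 4(b) does not extend to all instances, even for a constant approximation factor. By (c), Theorem 1 has no analogue for GSP.

# Supplementary Material

## A Appendix – Examples

These examples are the instances used for Theorem 5. In both, $\lambda_1=\lambda_2=1$, there are no other slots, $h=2^{-\ell}\le1/16$, and $a_j:=jh$. Each has a *base* distribution and $\Omega(1/h)$ *variants*. Variant $z$ applies a mean-preserving change to one external bid inside an interval $J_z$, and these intervals are disjoint.

**Example 1.** There are two colluders and one external agent. Let $F$ be the distribution function of the external bid, and let $A(b):=\int_0^bF$. Set $\rho=1$ for GSP and $\rho=2$ for VCG.

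Suppose that the colluders bid $a\ge b$. The first-ranked colluder always gets a slot, and the second gets one with probability $F(b)$. Recall that $\int_{[0,b]}x\,dF(x)=bF(b)-A(b)$.

- Under VCG, each winner pays the lowest of the three bids. The colluders' total payment is $b+bF(b)-2A(b)$.
- Under GSP, the first colluder pays at least $b$, and the second pays the external bid when they win. The total is at least $b+bF(b)-A(b)$, with equality if $a=b$.

Define
$$\Phi(b):=(1-b)F(b)-b+\rho A(b).$$
If the expected revenue is $\delta+F(b)$ for some constant $\delta$, then $U\le\delta+\Phi(b)$, with equality if $a=b$.

The base distribution puts mass $\mu_j$ on $a_j$ for $1\le j\le1/(4h)$, and the remaining mass on $1$. Here
$$\mu_j=h\ \text{ under VCG},\qquad \mu_j=h^2\left\lfloor\frac1{h(1-a_j)}\right\rfloor\ \text{ under GSP}.$$
In both cases $h\le\mu_j\le4h/3$, so the distribution is well defined.

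We have $\Phi(0)=0$. Between atoms, $\Phi$ has slope $-1+(\rho-1)F\le0$, and it has no jump at $1$. Under VCG, $F(a_j)=a_j$ and $2A(a_j)=a_j(a_j-h)$, so $\Phi(a_j)=-a_jh$. Under GSP,
$$\Phi(a_j)-\Phi(a_{j-1})=-h+(1-a_j)\mu_j\in[-h^2,0].$$
In both cases, therefore, $\Phi\le0$ on $[0,1]$, and $\Phi(a_j)\ge-a_jh$ for $j\le 1/(4h)$.

For $1\le z\le\lfloor1/(12h)\rfloor$, variant $z$ moves mass $h$ from each of $a_{3z-2}$ and $a_{3z}$ to $\bar a:=a_{3z-1}$. Let $J_z:=[a_{3z-2},a_{3z}]$. The change raises $F(\bar a)$ by $h$ and lowers $A(\bar a)$ by $h^2$. Since $\bar a+h\le1/4$, the new function $\Phi_z$ satisfies
$$\Phi_z(\bar a)\ge-\bar ah+(1-\bar a)h-2h^2\ge h/2.\tag{3}$$

**Example 2.** The mechanism is GSP. There are two external agents and one colluder, with valuation $1$. In the base distribution, for $1\le j\le1/h$, the external bids are $(a_j,a_j)$ with probability $ha_j$, and $(a_j,0)$ with probability $h(1-a_j)$.

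A bid $b$ earns $(1-a_j)\mathbf 1\{b\ge a_j\}$ against the first profile and $1-a_j\mathbf 1\{b\ge a_j\}$ against the second. The indicator terms cancel in expectation. Thus every bid has the same surplus $u_0:=\sum_jh(1-a_j)=(1-h)/2$.

For each $z$ with $a_z\in[1/4,3/4]$, variant $z$ replaces the profile $(a_z,0)$ by $(a_z-h/4,0)$ and $(a_z+h/4,0)$, each with half of its probability. Let $J_z:=[a_z-h/4,a_z+h/4]$. In this variant, the bid $a_z$ has surplus
$$u_0+ha_z(1-a_z)-\tfrac12h(1-a_z)(a_z-h/4)\ \ge\ u_0+\tfrac12ha_z(1-a_z)\ \ge\ u_0+h/16.\tag{4}$$

## B Appendix – Proofs

**Proof of Lemma 1.** (a) Fix the external bids, and let $i$ be in position $j$. Summation by parts shows that $i$ pays
$$\lambda_jb_{(j)}-\sum_{l\ge j}\lambda_l\,(b_{(l)}-b_{(l+1)}).$$
For $l\ge j$ and $x\in[b_{(l+1)},b_{(l)})$, exactly $l-1$ other agents bid more than $x$, and $\lambda_l\le\lambda_j$. Taking expectations proves both claims.

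(b) Neither $\kappa_i$ nor $K_i$ decreases, and $v_i-d_i\ge0$. The claim follows from (a).

(c) If $d_i\le v_i$, apply (b). If $d_i>v_i$, then (a) gives
$$u_i=\int_0^{v_i}K_i+\int_{v_i}^{d_i}(K_i-\kappa_i)\le\int_0^{v_i}K_i.$$
The new surplus is the integral over $[0,v_i]$ of the new $K_i$, which is at least the old one. ∎

**Proof of Lemma 2.** Summing IC over $i$ and using IR gives $U(\gamma)\ge T$. IC and LL together give $r_i(\gamma)\ge t_i$. Conversely, $q_i=r_i(\gamma)-t_i\in[-1,1]$ satisfies IC. It satisfies IR if $U(\gamma)\ge T$, and LL if $r_i(\gamma)\ge t_i$ for all $i$.

A fallback has value at least $T$ and revenues $r_i\ge u_i\ge t_i$. Claims (a), (b) and (c) follow. ∎

**Proof of Theorem 1.** We fix $(\sigma(k),b_k)$ for $k=n,n-1,\dots,1$.

At step $k$, consider an unplaced colluder $i$ and a bid $a\in G\cap[b_{k+1},v_i]$. The surplus of $i$ at rank $k$ with bid $a$ does not depend on the higher-ranked colluders, so one oracle call evaluates it. By Lemma 1(a), it equals
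$$(v_i-a)\,c_k(a)+\int_{b_{k+1}}^ac_k(x)\,dx$$
plus a term that does not depend on $a$. Since $c_k$ is nondecreasing, this expression is nondecreasing for $a\le v_i$. Binary search therefore finds the least such bid that gives surplus at least $t_i$, if there is one. Among all unplaced colluders, we choose one with the least such bid, and we place them at rank $k$ with that bid. In total, this takes $O(n^2L)$ oracle calls.

We prove the following invariant: *before step $k$, some fallback $(\bar\sigma,\bar b)$ has bids in $G$, has no bid above its owner's valuation, and agrees with our choices at the ranks greater than $k$.*

For $k=n$, take any fallback, cap its bids by Lemma 1(c), and round them down to $G$.

Assume the invariant before step $k$. The pair $(\bar\sigma(k),\bar b_k)$ is a candidate at that step, so the algorithm chooses some pair $(i,a)$ with $a\le\bar b_k$. Modify the fallback by moving $i$ to rank $k$ with bid $a$, keeping the bids and the relative order of the others. Colluder $i$ previously had rank at most $k$, so their bid does not increase and they overtake nobody. Their surplus is at least $t_i$ by construction, and no other surplus decreases, by Lemma 1(b). The invariant is thus maintained, and after the last step our strategy is a fallback. ∎

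**Proof of Lemma 3.** Under GSP, the colluder of rank $k$ has position $k+\nu(b_k)$, and the next bid is $\max\{b_{k+1},e(b_k)\}$. Their payment is thus $p_k(b_k,b_{k+1})$.

Under VCG, for $l\ge k$, the function $K_{\sigma(k)}$ equals $c_l$ on $[b_{l+1},b_l)$. By Lemma 1(a), rank $k$ pays
$$b_kc_k(b_k)-\sum_{l\ge k}\big(C_l(b_l)-C_l(b_{l+1})\big).$$
The total payment is $\sum_k\big[b_kc_k(b_k)-kC_k(b_k)+kC_k(b_{k+1})\big]$. Since $b_{n+1}=0$, we have $\sum_k(k-1)C_k(b_k)=\sum_kkC_{k+1}(b_{k+1})$. Hence the total equals $\sum_kp_k(b_k,b_{k+1})$.

To evaluate these functions, put a colluder with positive valuation at rank $k$, let ranks $1,\dots,k$ bid $a$, and let the others bid zero. That colluder's revenue gives $c_k(a)$. Their payment is $p_k(a,0)$, which under VCG gives $C_k(a)$. Under GSP, letting rank $k+1$ bid $b$ gives $p_k(a,b)$.

*Properties under VCG.* Part (a) follows from $0\le C_k(a)\le ac_k(a)$ and $c_k\ge c_{k+1}$. Part (b) holds with equality, because $C_k(a')-C_k(a)=\eta\,c_k(a)$. The difference in (c) does not depend on $a$.

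*Properties under GSP.* Part (a) follows from $0\le e(a)\le a$. For (b), fix the external bids. If none of them equals $a'$, then neither the position nor the price changes. Otherwise, the new price per click is $a'$ and the old one is at most $a'$. In both cases, the payment rises by at least $a'$ times the increase in the click through rate.

For (c), note that for $0\le x\le a$ we have $e(a)\le x$ if and only if $\nu(x)=\nu(a)$. Therefore
$$p_k(a,b')-p_k(a,b)=\int_b^{b'}\mathbb E\big[\lambda_{k+\nu(x)}\mathbf 1\{\nu(x)=\nu(a)\}\big]\,dx.$$
The integrand is nonincreasing in $a$ and is at most $c_k(b')$. ∎

**Proof of Lemma 4.** The first inequality follows from Lemma 3(a), and the second holds by definition. Lemma 3 also gives $U(s)\le\sum_kf_{\sigma(k),k}(b_k)$ for bids in $G$, so $W\le nS$.

By Lemma 3(b), for $a'=a+\eta$,
$$f_{i,k}(a')-f_{i,k}(a)\le(v_i-a')\,\big(c_k(a')-c_k(a)\big).\tag{5}$$
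Thus $f_{i,k}$ attains its maximum at some $a\le v_i$. For such an $a$,
$$f_{i,k}(a)=\begin{cases}\mathbb E\big[\lambda_{k+\nu(a)}(v_i-e(a))\big]&\text{under GSP},\\ (v_i-a)\,c_k(a)+C_k(a)&\text{under VCG}.\end{cases}\tag{6}$$
Both expressions are nonincreasing in $k$ and nondecreasing in $v_i$. This proves the last claim of the lemma.

Finally, let that colluder bid $a^*$ at rank $1$ while the others bid zero. The others pay nothing, so the value is at least $S$. Hence $S\le W$. ∎

**Proof of Theorem 2.** For fixed bids, the total payment does not depend on $\sigma$, and $c_1(b_1)\ge\dots\ge c_n(b_n)$. By the rearrangement inequality, it is optimal to rank the colluders by decreasing $\hat y_iv_i$. Call the sorted values $\hat v_1\ge\dots\ge\hat v_n$.

The optimum is then $\max_{a\in D}V_1(a)$, where $V_n(a):=\hat v_nc_n(a)-p_n(a,0)$ and, for $k<n$,
$$V_k(a):=\hat v_kc_k(a)+\max_{b\in D,\ b\le a}\big(V_{k+1}(b)-p_k(a,b)\big).$$

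Fix $k$, and let $\beta(a)$ be the largest maximizer. We claim that $\beta$ is nondecreasing. Suppose that $a<a'$ and $b:=\beta(a')<b':=\beta(a)$. By Lemma 3(c),
$$V_{k+1}(b')-V_{k+1}(b)\ge p_k(a,b')-p_k(a,b)\ge p_k(a',b')-p_k(a',b).$$
So $b'$ is also a maximizer for $a'$, which is a contradiction.

To compute $\beta$, find its value at the median of $D$ by a scan. Then recurse on the smaller values of $a$, with the candidates that are at most this value, and on the larger values of $a$, with the candidates that are at least this value. Each level of the recursion takes $O(|D|)$ evaluations, and there are $O(L)$ levels. All numbers are sums of $O(n)$ terms of polynomial encoding length. ∎

**Proof of Lemma 5.** Consider one nondecreasing function $\varphi$; the nonincreasing case is symmetric. Starting from the first uncovered point $a$, use binary search to extend a cell for as long as $\varphi\le(1+\theta)\varphi(a)$. Apart from a possible initial cell of zeros, the first values of successive cells grow by a factor greater than $1+\theta$. Hence there are $O(B/\theta)$ cells. Take the common refinement of the $R$ partitions. ∎

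**Proof of Lemma 6.** Let $\alpha_k$ be the rounded value of $b_k$, with $\alpha_{n+1}=0$. The rounded bids are still sorted. By Lemma 3(a), and then by Lemma 3(b) summed over the grid steps from $\alpha_k$ to $b_k$,
$$p_k(b_k,b_{k+1})\ge p_k(b_k,\alpha_{k+1})\ge p_k(\alpha_k,\alpha_{k+1})+\alpha_k\big(c_k(b_k)-c_k(\alpha_k)\big).$$
The $k$-th term of $U=\sum_k[v_{\sigma(k)}c_k(b_k)-p_k(b_k,b_{k+1})]$ therefore decreases by at most
$$(v_{\sigma(k)}-\alpha_k)\big(c_k(b_k)-c_k(\alpha_k)\big)\le\theta\,(v_{\sigma(k)}-\alpha_k)^+c_k(\alpha_k)\le\theta W.$$
The last step uses Lemma 4. Summing over $k$ concludes the proof. ∎

**Proof of Theorem 3.** Apply Lemma 5 to $c_1,\dots,c_n$ with $\theta=\varepsilon/n$. Solve WUP with unit weights on the left endpoints of the cells. By Theorem 2 and Lemma 6, in time $\tilde O(1/\varepsilon)$ this gives a strategy $s$ with $U(s)\ge(1-\varepsilon)W\ge(1-\varepsilon)T$.

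For (b), use the transfers of Lemma 2 for the outside options $(1-\varepsilon)t_i$.

For (a), take a fallback, which under VCG is computed by Theorem 1. Return whichever of $s$ and the fallback has the larger value. That value is at least $T$, so Lemma 2 gives exactly feasible transfers. ∎

**Proof of Lemma 7.** Omit the subscripts, and let $a'=a+\eta$ and $\Delta:=c(a')-c(a)\ge0$. By (5), $g(a')-g(a)\ge-(v_i-a')\Delta$. Hence
$$c(a')g(a')-c(a)g(a)=c(a')\big(g(a')-g(a)\big)+\Delta\,g(a)\ge\Delta\big(g(a)-(v_i-a')\,c(a')\big).$$
By Lemma 4, $g(a)\ge W\ge(v_i-a')\,c(a')$, so the right-hand side is nonnegative. ∎

**Proof of Lemma 8.** The ranking is unchanged and each $c_k$ is nondecreasing, so no revenue decreases.

Fix a rank $k$, and let $i=\sigma(k)$, $a=b_k$ and $b=b_{k+1}$. Let $\hat a\ge\hat b$ be the corresponding rounded bids, with $\hat b=0$ if $k=n$. Define
$$H(x,x'):=w-v_ic_k(x)+p_k(x,x')=g_{i,k}(x)+\big[p_k(x,x')-p_k(x,0)\big].$$
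The bracket is nonnegative, so $H\ge W$. Summing $H(a,b)$ over the ranks gives $nw-U(s)$. It therefore suffices to prove that $H(\hat a,\hat b)\le(1+\theta)^2H(a,b)$.

*Step 1: $H(\hat a,b)\le(1+\theta)H(a,b)$.* Since the partition is $\theta$-fine for $c_kg_{i,k}$,
$$c_k(a)\,g_{i,k}(\hat a)\le c_k(\hat a)\,g_{i,k}(\hat a)\le(1+\theta)\,c_k(a)\,g_{i,k}(a).$$
If $c_k(a)>0$, this gives $g_{i,k}(\hat a)\le(1+\theta)g_{i,k}(a)$. If $c_k(a)=0$, it gives $c_k(\hat a)=0$, and then $g_{i,k}(\hat a)=g_{i,k}(a)=w$ by Lemma 3(a). By Lemma 3(c), the bracket does not increase when $a$ is replaced by $\hat a$. This proves Step 1.

*Step 2: $H(\hat a,\hat b)\le(1+\theta)H(\hat a,b)$.* This is trivial for $k=n$. For $k<n$, let $\Delta:=p_k(\hat a,\hat b)-p_k(\hat a,b)$. We must show that $\Delta\le\theta H(\hat a,b)$.

Under VCG, the bracket equals $k\,(C_k-C_{k+1})(x')$, and the partition is $\theta$-fine for this function. So $\Delta\le\theta k\,(C_k-C_{k+1})(b)\le\theta H(\hat a,b)$.

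Under GSP, Lemma 3(c) gives $\Delta\le(\hat b-b)\,c_k(\hat b)$. We distinguish two cases.

- Suppose that $b<v_i$. Fineness gives $v_i-b\le(1+\theta)(v_i-\hat b)^+$. Thus $\hat b<v_i$ and $\hat b-b\le\theta(v_i-\hat b)$. By Lemma 4, $\Delta\le\theta W\le\theta H(\hat a,b)$.
- Suppose that $b\ge v_i$. Fineness gives $\hat b-b\le\theta(b-v_i)$. Since $c_k(\hat b)\le c_k(\hat a)$ and $p_k(\hat a,b)\ge b\,c_k(\hat a)$,
$$\Delta\le\theta\,(b-v_i)\,c_k(\hat a)\le\theta\big(p_k(\hat a,b)-v_ic_k(\hat a)\big)\le\theta H(\hat a,b).$$

The two steps together prove the lemma. ∎

**Proof of Lemma 9.** Take an optimal distribution with LL and with bids in $G$, and round up every strategy in its support. By Lemma 8, the result $\hat\gamma$ is feasible for LP (2). Using $(1+\theta)^2\le1+3\theta$ and $0\le OPT_{LL}\le nw\le 4nW$, we get
$$U(\hat\gamma)\ge OPT_{LL}-3\theta\,(nw-OPT_{LL})\ge OPT_{LL}-12n\theta W=OPT_{LL}-\varepsilon W.$$

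The dual of LP (2) is
$$\min_{y\ge0,\ \zeta}\ \zeta-\sum_it_iy_i\quad\text{s.t.}\quad\zeta\ge\sum_i\big((1+y_i)\,r_i(s)-\pi_i(s)\big)\quad\text{for all $s$ with bids in $D_\theta$}.$$
It has $n+1$ variables, and each constraint has encoding length $\mathrm{poly}(|I|)$. Once $y\ge0$ has been checked, separation is a WUP instance with $\hat y_i=1+y_i$.

We use the following result [Grötschel et al., 1988, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that an LP has a finite optimum and is given by a separation oracle. Then one can find an optimal solution, together with an optimal basic dual solution supported on inequalities returned by the oracle. The time and the number of oracle calls are polynomial in the dimension and in the encoding lengths of the objective and of a single inequality.

Applied to the program above, this yields an optimal solution of LP (2) with support of size at most $n+1$, after $\mathrm{poly}(|I|)$ calls to WUP. By Lemma 5 and Theorem 2, both the construction of $D_\theta$ and each call take time $\tilde O(1/\varepsilon)$. ∎

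**Proof of Proposition 1.** Let colluder $1$ have the highest valuation and be ranked first in a fallback. VCG payments are at most GSP payments, so this strategy is a fallback for VCG in either case. Cap its bids as in Lemma 1(c), which keeps colluder $1$ first. In the notation of that lemma, we now have $d_i\le v_i$ and
$$\int_0^{d_i}K_i(x)\,dx+(v_i-d_i)\,\kappa_i\ge t_i\quad\text{for all }i.\tag{7}$$

Under GSP, let $\bar a$ be the bid $a^*$ of Lemma 4. Under VCG, let $\bar a:=v_1$. Define $\gamma$ by drawing $\xi$ uniformly from $[0,1]$. Colluder $1$ bids $\max\{\bar a,\xi v_1\}$, and each $i\ne1$ bids $\min\{d_i,\xi v_i\}$. Ties follow the ranking of the capped fallback, so colluder $1$ is always first.

*Revenues.* If $v_i=0$, then $t_i=0$ and there is nothing to prove. Otherwise, let $x=\xi v_i$. We claim that the click probability of $i$ is at least $K_i(x)$ for almost every $x<d_i$, and at least $\kappa_i$ for $x\ge d_i$.

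- For $i=1$, the click probability is at least $c_1(x)$. The claim follows from $K_1\le c_1$ and $\kappa_1=c_1(d_1)$.
- For $i\ne1$ and $x<d_i$, colluder $i$ bids $x$. Every colluder $j$ ahead of $i$ has $d_j\ge x$, including $j=1$. These inequalities are strict for all but finitely many $x$, which gives the claim.
- For $i\ne1$ and $x\ge d_i$, colluder $i$ keeps their bid and nobody overtakes them.

Integrating over $x\in[0,v_i]$ and using (7) gives $r_i(\gamma)\ge t_i$.

*Value.* No colluder bids above their valuation, so every surplus is nonnegative. We show that, given $\xi$, colluder $1$ has surplus at least $(1-\xi)S$.

Under GSP, their click through rate is at least $\lambda_{1+\nu(a^*)}$, and their price per click is at most $\max\{e(a^*),\xi v_1\}$. Their gain per click is thus at least $(1-\xi)(v_1-e(a^*))\ge0$. The bound follows from (6).

Under VCG, Lemma 1(a) and the monotonicity of $c_1$ show that their surplus is at least
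$$\int_{\xi v_1}^{v_1}c_1(x)\,dx\ge(1-\xi)\,C_1(v_1).$$
By (6), $S=(v_1-a^*)\,c_1(a^*)+C_1(a^*)\le C_1(v_1)$.

Therefore $U(\gamma)\ge S/2\ge W/(2n)$, and Lemma 2(c) concludes the proof. ∎

**Proof of Theorem 4.** The case $W=0$ was handled at the start of Section 6, so let $W>0$.

(a) Compute the solution $\gamma$ of Lemma 9. Take a fallback, which under VCG is computed by Theorem 1. By Lemma 2(b), whichever of the two has the larger value is exactly feasible, and its value is at least $OPT_{LL}-\varepsilon W$.

(b) Run (a) with $\varepsilon/(2n)$ and apply Proposition 1.

(c) Compute the solution $\gamma$ of Lemma 9 with $\varepsilon/2$. Let $\gamma'$ play $\gamma$ with probability $1-\varepsilon$ and $s^*$ with probability $\varepsilon$. Then $r_i(\gamma')\ge(1-\varepsilon)t_i$ for all $i$, and
$$U(\gamma')\ge(1-\varepsilon)\Big(OPT_{LL}-\frac{\varepsilon W}2\Big)+\frac{\varepsilon W}2\ge(1-\varepsilon)\,OPT_{LL}\ge(1-\varepsilon)\,T.$$
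Lemma 2, applied to the outside options $(1-\varepsilon)t_i$, provides the transfers. ∎

**Proof of Theorem 5.** We use Examples 1 and 2. All their bids and probabilities are dyadic numbers with $O(\ell)$ bits. For each task, all variants have the same explicit input.

If no colluder's bid lies in $J_z$, then every revenue and payment is an affine function of the perturbed external bid on $J_z$. The perturbation preserves mass and mean, so the oracle's answer in variant $z$ is the same as in the base distribution. The same holds for an interval query with both endpoints outside $J_z$.

We first show that, for each task, a correct output in variant $z$ must contain a bid in $J_z$.

(a) Use Example 1 with $v_1=v_2=1$ and $t=0$, and give the zero bids as the fallback. Strategies with no bid in $J_z$ have value at most $1$. By (3), the optimum is at least $1+h/2$ in both settings.

(b) Use Example 1 with $v=(h^2,1)$ and $t=(h^2,0)$. Zero bids with colluder $1$ ranked first form a fallback, since colluder $1$ then gets the second slot for free.

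By Lemma 2, every strategy in the support of a feasible solution gives colluder $1$ a slot with probability one. So either colluder $1$ is ranked first, or $F(b)=1$ at the lower bid $b$. In both cases, the expected revenue is $h^2+F(b)$. A feasible solution with no bid in $J_z$ therefore has value at most $h^2$.

On the other hand, let both colluders bid $\bar a$, with colluder $1$ first. By (3), this strategy is feasible and has value at least $h/2$. Hence $2h\cdot OPT_{LL}\ge h^2$.

(c) Use Example 2 with $t_1=u_0+h/16$. By (4), every variant satisfies Assumption 1. Every bid outside $J_z$ has surplus $u_0<t_1$, whereas feasibility requires $U\ge t_1$.

Now let $Z=\Omega(1/h)$ be the number of variants, and consider an algorithm that runs in time at most $\tau$ on all of them. Fix its random bits, and run it for at most $\tau$ steps with the oracle of the base distribution. It makes at most $\tau$ queries and listed strategies in total, each containing at most two bids or endpoints. Together they meet at most $2\tau$ of the intervals $J_z$.

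On every other variant, the algorithm has the same execution, and it fails. Its success probability on a uniformly random variant is thus at most $2\tau/Z$. Success with probability $1/2$ requires $\tau\ge Z/4=\Omega(1/h)$. ∎
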